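# An Elementary Proof of the Sample Error Bound for the Regularized Least-Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the probabilistic bound of De Vito, Caponnetto, and Rosasco on the expected risk of the regularized least-squares estimator. The proofs known to us that reach the constants of this bound first estimate the mean of an error and then control its fluctuations by the McDiarmid inequality. We show that both steps can be dropped. Hoeffding's argument for real variables gives the bound directly, if it is applied to uncentered vectors with the hyperbolic cosine of the norm in place of the exponential. The resulting bound is smaller than the original one and holds in the norm of the hypothesis space.

*AMS classification:* 68T05, 60E15.

*Key words and phrases:* Regularized least-squares algorithm, Sample error, Hoeffding inequality.

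## 1. Introduction

A learning algorithm sees only finitely many examples, and a basic task of Learning Theory is to measure what this costs. Given a training set $D=(x_i,y_i)_{i=1}^{\ell}$ drawn from an unknown distribution $\rho$, the *regularized least-squares* algorithm returns the minimizer $f_D^\lambda$ of

$$\frac1\ell\sum_{i=1}^{\ell}(y_i-f(x_i))^2+\lambda\|f\|^2$$

over a Hilbert space $\mathcal H$ with reproducing kernel $K$. If $\rho$ were known, one would replace the average by the expected risk and obtain a function $f^\lambda$. The discrepancy between the two solutions is the *sample error*.

The main result of De Vito, Caponnetto, and Rosasco [**3**, Theorem 3.1] is that, for all $\lambda>0$, $\ell\ge1$, and $0<\eta<1$, with probability at least $1-\eta$,

$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le S(\lambda,\ell,\eta):=\frac{\delta\kappa^2}{\lambda\sqrt\ell}\left(1+\frac{\kappa}{\sqrt\lambda}\right)\left(1+\sqrt{2\log\frac2\eta}\right).\tag{1}$$

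Here $\mathcal R$ is the square root of the excess risk, $\delta$ bounds the outputs, and $\kappa^2$ bounds the kernel. Their rule for choosing $\lambda$ rests on this inequality.

Later works, such as [**2**] and [**12**], improve the dependence on small $\lambda$ by means of Bernstein-type inequalities in Hilbert spaces. An elementary analysis is given in [**8**], but it concerns the mean of the risk in a well-specified model. Our purpose is to prove (1), with its constants and for all values of the parameters, using as little as possible. The proof needs no operators and quotes no concentration inequality.

Section 2 describes the earlier proofs and says what we take from them. Section 3 contains the theorem and its complete proof, and can be read on its own. Section 4 and Appendix A give two complements that the proof does not use.

## 2. Earlier Proofs and the Role of Centering

We first list the steps of the known arguments, so that the comparison with ours is concrete. We then explain why the usual vector Hoeffding inequality falls short of (1).

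### 2.1. *Mean and Fluctuation*

In [**3**] the two solutions are written through the resolvents of a covariance operator and of its empirical version. The mean of $\mathcal R[f_D^\lambda]$ is estimated by two second-moment computations, one of them for Hilbert–Schmidt operators. A stability estimate in the manner of [**1**] then allows the use of the McDiarmid inequality [**7**].

The shortest earlier route to (1) that we know combines two published arguments. The first bounds $\lambda\|f_D^\lambda-f^\lambda\|$ by the distance between the empirical and the true mean of the single vector

$$\zeta(x,y)=(y-f^\lambda(x))\,K(\cdot,x).$$

Reductions of this kind are due to Zhang [**14**] and to Smale and Zhou [**11**], [**12**]; see also [**13**]. The second bounds that distance as in [**10**]. Written out in full, it has five steps:

(a) compute the second moment of the distance, to bound its mean;

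(b) check that the distance has bounded differences;

(c) decompose it as a Doob martingale and bound the conditional ranges of the increments;

(d) prove Hoeffding's lemma [**5**], by a chord inequality and an estimate for two-valued variables;

(e) iterate the lemma and apply the Markov inequality.

Steps (c)–(e) are the proof of the McDiarmid inequality. We keep the reduction, which we prove again, and we remove (a), (b), and (c). Only (d) and (e) remain, applied to a different function and at essentially their usual length.

### 2.2. *Centering*

That function is $\cosh\|\cdot\|$, and we take it from Pinelis [**9**]. His Theorem 3.5 shows that a sum of $\ell$ independent *centered* vectors of norm at most $a$ in a Hilbert space has norm greater than $\ell\varepsilon$ with probability at most $2e^{-\ell\varepsilon^2/(2a^2)}$. Juškevičius and Šileikis [**6**] recently refined this inequality. Their Lemma 6, also for centered vectors, dominates a function of the norm on a ball by an affine function. The chord inequality below is an instance of that domination, for which the power series of $\cosh$ gives a one-line proof.

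Applying the centered inequality to $\zeta-E\zeta$ does not yield (1), because centering can double the bound on the norm. For example, if $K=1$ and $y=\pm1$, then $\zeta-E\zeta=y-Ey$, whose modulus can be close to $2$. For $\lambda>1$ and small $\eta$, the resulting bound then exceeds $S(\lambda,\ell,\eta)$.

What we add is the observation that no centering is needed. The chord inequality reduces an uncentered vector to a biased coin, and the bias is absorbed by moving the argument of $\cosh\|\cdot\|$ to the mean. This is Lemma 3.1, which we have not seen stated elsewhere.

## 3. A Direct Bound for the Regularized Least-Squares Algorithm

### 3.1. *Notations*

The assumptions are those of [**3**]. The sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ are compact, and $\rho$ is a probability measure on $Z=X\times Y$. The training set $D$ consists of $\ell$ independent examples $(x_i,y_i)$ with law $\rho$. We write $E$ for the expectation.

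The hypothesis space $\mathcal H$ is a real reproducing kernel Hilbert space on $X$, with continuous kernel $K$, norm $\|\cdot\|$, and scalar product $\langle\cdot,\cdot\rangle$. We put

$$K_x=K(\cdot,x),\qquad \kappa=\sup_{x\in X}\sqrt{K(x,x)},\qquad \delta=\sup_{y\in Y}|y|.$$

Thus $f(x)=\langle f,K_x\rangle$, $\|K_x\|\le\kappa$, and $|f(x)|\le\kappa\|f\|$. For $f\in\mathcal H$, let

$$I[f]=\int_Z(y-f(x))^2\,d\rho,\qquad I^D_{\rm emp}[f]=\frac1\ell\sum_{i=1}^\ell(y_i-f(x_i))^2,\qquad \mathcal R[f]=\sqrt{I[f]-\inf_{\mathcal H}I}.$$

For $\lambda>0$, the quadratic functionals $I[f]+\lambda\|f\|^2$ and $I^D_{\rm emp}[f]+\lambda\|f\|^2$ are continuous and strongly convex. Their unique minimizers are $f^\lambda$ and $f_D^\lambda$, respectively.

The mean of a bounded random vector $\xi$ in a separable real Hilbert space is defined by $\langle E\xi,g\rangle=E\langle\xi,g\rangle$ for all $g$.

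### 3.2. *Main Result*

**Theorem 3.1.** *Let $\lambda>0$, $\ell\ge1$, and $0<\eta<1$. With probability at least $1-\eta$,*

$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le\kappa\|f_D^\lambda-f^\lambda\|\le\frac{\delta\kappa^2}{\lambda\sqrt\ell}\left(1+\frac{\kappa}{2\sqrt\lambda}\right)\sqrt{2\log\frac2\eta}.\tag{2}$$

*In particular,* (1) *holds.*

Each factor on the right-hand side of (2) is at most the corresponding factor of $S(\lambda,\ell,\eta)$. The summand $1$ in the last factor of $S$ comes from estimating the mean of the error. It is absent from (2) because that estimate is never made.

### 3.3. *Proofs*

The argument has two parts:

- We extend Hoeffding's lemma, and hence his inequality, to uncentered vectors.
- We subtract the equations satisfied by $f_D^\lambda$ and $f^\lambda$, and apply that inequality once.

The only calculus we need is Hoeffding's estimate for a biased coin: for $|\theta|\le1$ and $t\in\mathbb R$,

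$$\cosh t+\theta\sinh t\le e^{\theta t+t^2/2}.\tag{3}$$

It holds because the logarithm $\psi(t)$ of the left-hand side satisfies $\psi(0)=0$, $\psi'(0)=\theta$, and $\psi''=1-(\psi')^2\le1$.

In the two lemmas, vectors lie in any nonzero separable real Hilbert space.

**Lemma 3.1.** *Let $t>0$ and let $\xi$ be a random vector with $\|\xi\|\le t$. For every fixed vector $v$,*

$$E\cosh\|v+\xi\|\le e^{t^2/2}\cosh\|v+E\xi\|.$$

*Proof.* Write $v=rn$ with $r\ge0$ and $\|n\|=1$. Let $s=\langle n,\xi\rangle/t\in[-1,1]$ and $\theta=Es$. Then

$$\|v+\xi\|^2\le r^2+2rts+t^2=\frac{1+s}{2}(r+t)^2+\frac{1-s}{2}(r-t)^2 .$$

The function $w\mapsto\cosh\sqrt w=\sum_{k\ge0}w^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it, taking expectations, and using (3) with $\theta$ and $-\theta$, we get

$$\begin{aligned}
E\cosh\|v+\xi\|&\le\frac{1+\theta}{2}\cosh(r+t)+\frac{1-\theta}{2}\cosh(r-t)\\
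&=\frac{e^{r}}{2}(\cosh t+\theta\sinh t)+\frac{e^{-r}}{2}(\cosh t-\theta\sinh t)\\
&\le e^{t^2/2}\cosh(r+\theta t).
\end{aligned}$$

Finally, $|r+\theta t|=|\langle n,v+E\xi\rangle|\le\|v+E\xi\|$. □

**Lemma 3.2.** *Let $b>0$ and let $\zeta_1,\dots,\zeta_\ell$ be independent copies of a random vector $\zeta$ with $\|\zeta\|\le b$. For $0<\eta<1$, with probability at least $1-\eta$,*

$$\Big\|\frac1\ell\sum_{i=1}^\ell\zeta_i-E\zeta\Big\|\le b\,t,\qquad\text{where}\quad t=\sqrt{\frac2\ell\log\frac2\eta}.$$

*Proof.* By scaling, assume $b=1$. Let $W_k=t\sum_{i\le k}(\zeta_i-E\zeta)$, with $W_0=0$. Fix $\zeta_1,\dots,\zeta_{k-1}$ and apply Lemma 3.1 to $\xi=t\zeta_k$ and $v=W_{k-1}-tE\zeta$. Averaging over the fixed variables gives

$$E\cosh\|W_k\|\le e^{t^2/2}\,E\cosh\|W_{k-1}\|.$$

Hence $E\cosh\|W_\ell\|\le e^{\ell t^2/2}$ and, by the Markov inequality,

$$\operatorname{Prob}\{\|W_\ell\|>\ell t^2\}\le\frac{e^{\ell t^2/2}}{\cosh(\ell t^2)}\le2e^{-\ell t^2/2}=\eta.\qquad\square$$

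*Proof of Theorem 3.1.* If $\kappa\delta=0$, both minimizers vanish, so assume $\kappa\delta>0$. Let $\zeta(x,y)=(y-f^\lambda(x))K_x$. Setting the derivatives of the two functionals to zero gives

$$\lambda f^\lambda=E\zeta,\qquad \lambda f_D^\lambda=\frac1\ell\sum_{i=1}^\ell(y_i-f_D^\lambda(x_i))K_{x_i}.\tag{4}$$

Put $u=f_D^\lambda-f^\lambda$ and $h=\frac1\ell\sum_i\zeta(x_i,y_i)-E\zeta$. Subtracting the equations in (4) and taking the scalar product with $u$, we find

$$\lambda\|u\|^2=\langle h,u\rangle-\frac1\ell\sum_{i=1}^\ell u(x_i)^2\le\|h\|\,\|u\|,\qquad\text{so}\qquad\|u\|\le\frac{\|h\|}{\lambda}.\tag{5}$$

Next, take the scalar product of the first equation in (4) with $f^\lambda$. Since $(y-a)a\le y^2/4$ for all real $a$,

$$\lambda\|f^\lambda\|^2=E\big[(y-f^\lambda(x))f^\lambda(x)\big]\le\frac{\delta^2}{4}.\tag{6}$$

Therefore $\|\zeta\|\le\kappa(\delta+\kappa\|f^\lambda\|)\le\kappa\delta\big(1+\kappa/(2\sqrt\lambda)\big)$. Lemma 3.2 with this value of $b$, together with (5), gives the second inequality in (2).

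For the first inequality, let $p$ be the orthogonal projection of the function $(x,y)\mapsto y$ onto the closure of $\mathcal H$ in $L^2(Z,\rho)$. For $f\in\mathcal H$ we have $I[f]=\|f-p\|_{L^2}^2+\|p-y\|_{L^2}^2$, so $\mathcal R[f]=\|f-p\|_{L^2}$. By the triangle inequality,

$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le\|u\|_{L^2}\le\kappa\|u\|.\qquad\square$$

## 4. Data-Dependent Choice of the Parameter

As explained in [**3**, Section 2.3], a bound proved for each fixed $\lambda$ need not survive when $\lambda$ is chosen from the data. A remedy, used in [**4**], is to control random quantities that do not involve $\lambda$. The gain of (2) over (1) is enough to do this without changing $S$.

**Corollary 4.1.** *Let $\ell\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, inequality* (1) *holds for all $\lambda>0$ simultaneously.*

*Proof.* Write $\zeta=yK_x-A_xf^\lambda$, where $A_x=\langle\cdot,K_x\rangle K_x$. The vector $yK_x$ has norm at most $\kappa\delta$, and $A_x$ has Hilbert–Schmidt norm at most $\kappa^2$. Neither depends on $\lambda$. Apply Lemma 3.2 to each of them, with $\eta/2$ in place of $\eta$. With probability at least $1-\eta$, for all $\lambda>0$,

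$$\|h\|\le\big(\kappa\delta+\kappa^2\|f^\lambda\|\big)\sqrt{\frac2\ell\log\frac4\eta}.$$

With $L=2\log(2/\eta)>1$, we have $2\log(4/\eta)\le L+2\le(1+\sqrt L)^2$. The claim follows from (5), (6), and the first inequality in (2), which hold for every $D$ and $\lambda$. □

## 5. Conclusions

The bound (1) follows from the equations for the two minimizers, the convexity of $\cosh\sqrt w$, the coin estimate (3), and the Markov inequality. Neither the mean of the error nor its sensitivity to a single example has to be studied. Appendix A shows that (3) is in turn a consequence of (1), so the one exponential estimate used in the proof is no stronger than the theorem requires. We do not improve on the rates for small $\lambda$ in [**2**] and [**12**], which exploit variance information that Lemma 3.1 ignores.

## Appendix A. The Bound Implies the Coin Estimate

**Proposition A.1.** *The validity of* (1) *for $K=1$, $Y=\{-1,1\}$, and all $\rho$, $\lambda$, $\ell$, $\eta$ implies* (3).

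*Proof.* Let $Ey=\theta$ and let $\bar y$ be the average of the $y_i$. Here $\mathcal H=\mathbb R$, $\kappa=\delta=1$, and

$$\mathcal R[f]=|f-\theta|,\qquad f^\lambda=\frac{\theta}{1+\lambda},\qquad f_D^\lambda=\frac{\bar y}{1+\lambda}.$$

For large $\lambda$, the left-hand side of (1) equals $|\bar y-\theta|/(1+\lambda)$. This is clear if $\theta=0$, and otherwise both solutions lie on the same side of $\theta$. Multiplying (1) by $1+\lambda$ and letting $\lambda\to\infty$, we obtain

$$\operatorname{Prob}\Big\{\sqrt\ell\,|\bar y-\theta|>1+\sqrt{2\log(2/\eta)}\Big\}\le\eta .$$

Consider a value of $\bar y$ with probability $q>0$, and let $a=\sqrt\ell\,|\bar y-\theta|\le2\sqrt\ell$. Letting $\eta$ increase to $q$ gives $a\le1+\sqrt{2\log(2/q)}$, hence $q\le2e^{a-a^2/2}$. There are at most $\ell+1$ such values, and $|t|\sqrt\ell\,a-a^2/2\le\ell t^2/2$. Therefore

$$\big(e^{-\theta t}(\cosh t+\theta\sinh t)\big)^\ell=E\,e^{t\ell(\bar y-\theta)}\le2(\ell+1)\,e^{2\sqrt\ell+\ell t^2/2}.$$

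Taking $\ell$th roots and letting $\ell\to\infty$ yields (3). □
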